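# Negative Imaginary Neural ODEs: A Short Proof of the Stability Guarantee for Mechanical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Shi, Wang and Manchester that a negative imaginary neural ordinary differential equation (NINODE) controller asymptotically stabilizes a mechanical plant. One gradient estimate shows that the closed-loop energy is positive definite and that small forces occur only near the origin. One elementary lemma, applied three times, shows that the forces tend to zero. The proof needs no invariance principle and no separate analysis of equilibria. It gives global convergence and allows time-varying sensor data in the controller. A mass-spring example shows that these data cannot be left entirely unrestricted.

**Keywords:** negative imaginary systems, neural ODEs, Hamiltonian systems, Barbălat's lemma, asymptotic stability.

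## 1. Introduction

Negative imaginary (NI) control stabilizes mechanical systems by positive feedback of measured positions. For linear systems, the decisive condition is a DC loop gain below one (Lanzon and Petersen, 2008). For nonlinear systems in input-output Hamiltonian form, van der Schaft (2011, 2016) showed that the feedback loop is again Hamiltonian and identified its energy; see also Angeli (2006).

Shi et al. (2025) construct controllers of this form from the bi-Lipschitz and Polyak-Łojasiewicz networks of Wang et al. (2024). Their main result, Theorem 3, guarantees asymptotic stability under a single inequality between the network constants and the stiffness of the plant. The plant may have no damping at all. Later results of Shi and Manchester (2026) obtain asymptotic stability under static feedback, but require dissipation in the plant.

The original proof, which is the only one we know, first establishes positivity of the energy through a quadratic form and expands its time derivative. It then invokes LaSalle's invariance principle and reduces the invariant set to equilibria. Finally, it excludes nonzero equilibria by a second chain of estimates, (20)–(25) there, and a contradiction.

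In this paper, a single estimate replaces both the quadratic form and the equilibrium analysis. In suitably scaled coordinates, the coupling force is at most a fixed fraction of the restoring force. Integrating this estimate gives positivity, and the triangle inequality bounds the displacement by the net force. It then suffices to show that the momentum and the net force tend to zero. We do this along the given trajectory, with a two-line lemma in place of the invariance principle. The argument needs neither time invariance nor uniqueness of solutions, which matters because the controller may depend on an external signal.

Several ingredients come from earlier work. The energy identity is van der Schaft's, and the chain-rule bound for the controller Hamiltonian is due to Wang et al. (2024). The individual network bounds that enter our estimate, and the order in which we pass from controller to plant, appear in Shi et al. (2025). The idea that controller damping propagates to the plant is already in Ortega et al. (1994). Our lemma is a variant of that of Barbălat (1959), proved by the averaging argument of Farkas and Wegner (2016). Cabot et al. (2007, Proposition 2.5) pass from position to velocity to acceleration in a similar way. Each ingredient is proved below.

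Section 2 contains two elementary facts, and Section 3 the energy identity. Section 4 states and proves the theorem. Section 5 shows why the external signal must be restricted.

*Notation:* We write $|\cdot|$ for the Euclidean norm and $|\cdot|_{op}$ for the induced matrix norm. Gradients are column vectors, and $DF$ is the Jacobian of $F$. Limits of signals are taken as $t\to\infty$. Solutions are locally absolutely continuous and satisfy their equations almost everywhere.

## 2. Preliminaries

### 2.1 Inverse Lipschitz and bi-Lipschitz maps

**Definition 1.** A continuous map $F:\mathbb R^m\to\mathbb R^m$ is *$\lambda$-inverse Lipschitz*, where $\lambda>0$, if $|F(x)-F(x')|\ge\lambda|x-x'|$ for all $x,x'$. If it is also $\nu$-Lipschitz, it is called *$(\lambda,\nu)$-Lipschitz*.

Where such a map is differentiable, difference quotients give $|DF(x)v|\ge\lambda|v|$. A square matrix and its transpose have the same singular values, so
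$$
|DF(x)^Tv|\ge\lambda|v|\qquad\text{for all }v\in\mathbb R^m. \tag{1}
$$

### 2.2 Slow signals

**Definition 2.** A signal $f:[0,\infty)\to\mathbb R^k$ is *slow* if $f(t+h)-f(t)\to0$ for each fixed $h>0$.

A signal is slow if it converges, or if it is Lipschitz and its derivative tends to zero. If $f$ is bounded and slow and $\Phi$ is continuous on $\mathbb R^k$, then $\Phi(f)$ is slow, because $\Phi$ is uniformly continuous on bounded sets.

**Lemma 1.** *If $f$ is slow and $\dot f$ is uniformly continuous, then $\dot f\to0$.*

**Proof.** Let $\omega$ be the modulus of continuity of $\dot f$. Comparing $\dot f(t)$ with the mean of $\dot f$ over $[t,t+h]$ gives
$$
|\dot f(t)|\le \frac{|f(t+h)-f(t)|}{h}+\omega(h).
$$
Let $t\to\infty$ and then $h\to0$. ∎

## 3. Interconnection of NI Hamiltonian Systems

Take two systems
$$
\dot x_i=(J_i-R_i)\big(\nabla H_i(x_i)-DC_i(x_i)^Tu_i\big),\qquad y_i=C_i(x_i),\qquad i=1,2, \tag{2}
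$$
where $H_i$ and $C_i$ are of class $C^1$. The matrices $J_i=-J_i^T$ and $R_i=R_i^T\ge0$ may depend on the state and on time. Connect the systems by $u_1=y_2$ and $u_2=y_1$, and put
$$
W=H_1+H_2-C_1^TC_2 .
$$
Then (2) reads $\dot x_i=(J_i-R_i)\nabla_{x_i}W$, and skew-symmetry gives
$$
\dot W=-\sum_{i=1}^2(\nabla_{x_i}W)^TR_i\,\nabla_{x_i}W\le0. \tag{3}
$$

## 4. The Mechanical System Case

We use the model of Shi et al. (2025). The plant is system 1 in (2), with $x_1=(q,p)\in\mathbb R^n\times\mathbb R^n$ and
$$
J_1=\begin{bmatrix}0&I\\-I&0\end{bmatrix},\qquad
R_1=\begin{bmatrix}0&0\\0&r_1(q,p)\end{bmatrix},\qquad
C_1=q,\qquad H_1=V(q)+K(q,p).
$$
Here $K=\frac12p^TM(q)^{-1}p$, with a $C^1$ mass matrix $M=M^T>0$, and $r_1=r_1^T\ge0$ is continuous. The potential $V$ is of class $C^1$, with $V(0)=0$. It satisfies the Polyak-Łojasiewicz and growth conditions
$$
\frac{|\nabla V(q)|^2}{\eta}\ge2V(q)\ge\eta|q|^2\qquad\text{for all }q, \tag{4}
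$$
where $\eta>0$.

The controller is system 2 in (2), with state $x=x_2\in\mathbb R^m$, $m\ge n$. Its matrices $J_2(x,z)$ and $R_2(x,z)>0$ are continuous, and $z(t)\in\mathbb R^l$ is a measurable, locally bounded sensor signal. Define
$$
U(q,x)=V(q)+H_2(x)-q^TC_2(x),\qquad e=\nabla_xU=\nabla H_2(x)-DC_2(x)^Tq. \tag{5}
$$
Then $W=K+U$, and the closed loop is
$$
\dot q=M^{-1}p,\qquad \dot p=-\nabla_qU-\nabla_qK-r_1M^{-1}p,\qquad \dot x=(J_2-R_2)e. \tag{6}
$$

**Assumption 1.** Along each bounded solution of (6), there are constants $a,b>0$ such that $R_2\ge aI$ and $|J_2-R_2|_{op}\le b$ for all $t\ge0$.

By compactness, this holds automatically if $z$ is absent, is bounded, or is a continuous function of the closed-loop state. Shi et al. (2025) state no condition on $z$. However, LaSalle's principle concerns bounded solutions of autonomous systems, and Assumption 1 holds whenever $z$ is generated continuously in that way. Section 5 shows that asymptotic stability is false for unrestricted $z$.

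**Theorem 1** (Shi et al., 2025, Theorem 3, in global form). *Let*
$$
H_2(x)=\tfrac12|\mathcal G(x)|^2,\qquad C_2(x)=\begin{bmatrix}I_n&0\end{bmatrix}\overline C_2(x),
$$
*where $\mathcal G,\overline C_2:\mathbb R^m\to\mathbb R^m$ vanish at $0$, the map $\mathcal G$ is $\gamma$-inverse Lipschitz, and $\overline C_2$ is $(\underline\mu,\overline\mu)$-Lipschitz with $0<\underline\mu<\overline\mu<\sqrt\eta\,\gamma$. Then the origin of (6) is Lyapunov stable for every $z$. Under Assumption 1, it is globally asymptotically stable.*

**Proof.** Applying (1) to the two networks gives
$$
|\nabla H_2(x)|\ge\gamma|\mathcal G(x)|,\qquad |DC_2(x)^Tv|\ge\underline\mu|v|\quad(v\in\mathbb R^n). \tag{7}
$$
(Remark 1 proves (7) for networks that are not differentiable.)

*The gradient estimate.* Write $U=E-B$, with $E=V+H_2$ and $B=q^TC_2(x)$. Use the coordinates $w=(\sqrt\eta\,q,\gamma x)$, and let $\theta=\overline\mu/(\sqrt\eta\,\gamma)<1$. By (7) and $|\mathcal G(x)|\ge\gamma|x|$, the function $H_2$ satisfies (4) with $\gamma^2$ in place of $\eta$. Adding the two versions of (4) gives
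$$
|\nabla_wE|^2\ge2E\ge|w|^2 .
$$
Since $C_2$ is $\overline\mu$-Lipschitz and $C_2(0)=0$,
$$
|\nabla_wB|^2=\frac{|C_2(x)|^2}{\eta}+\frac{|DC_2(x)^Tq|^2}{\gamma^2}\le\overline\mu^2\Big(\frac{|x|^2}{\eta}+\frac{|q|^2}{\gamma^2}\Big)=\theta^2|w|^2 .
$$
Integrating along the segment from $0$ to $w$ gives $|B|\le\frac\theta2|w|^2$. Hence
$$
U\ge\frac{1-\theta}{2}|w|^2,\qquad |\nabla_wU|\ge(1-\theta)|w|. \tag{8}
$$

*Stability.* By (8), $W=K+U$ is positive definite. Its sublevel sets are compact: a bound on $W$ bounds $q$ and $x$, hence $M(q)$, and hence $p$. By (3), the origin is Lyapunov stable, and every solution is bounded and extends to all $t\ge0$.

*Convergence.* Fix a solution and let Assumption 1 hold. The right-hand side of (6) is bounded along the solution, so the solution is Lipschitz in $t$. Every continuous function of $(q,p,x)$ is therefore uniformly continuous in $t$. This includes $|e|^2$, $\dot q$ and $\dot p$, none of which involves $z$. We apply Lemma 1 three times.

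1. By (3), $a\int_0^t|e|^2\le W|_{t=0}$. The integral thus converges and is slow, so Lemma 1 gives $e\to0$. Since $|\dot x|\le b|e|$, the bounded signal $(x,e)$ is slow.

2. By (7), we can solve (5) for $q$:
$$
q=\big(DC_2(x)DC_2(x)^T\big)^{-1}DC_2(x)\big(\nabla H_2(x)-e\big).
$$
This is a continuous function of $(x,e)$, so $q$ is slow. Lemma 1 gives $\dot q\to0$, and hence $p=M(q)\dot q\to0$.

3. In particular $p$ is slow, and Lemma 1 gives $\dot p\to0$. The terms $\nabla_qK$ and $r_1M^{-1}p$ in (6) tend to zero with $p$, so $\nabla_qU\to0$.

Thus $p\to0$ and $\nabla U=(\nabla_qU,e)\to0$. By (8), $(q,x)\to0$ as well. ∎

**Remark 1.** The bounds (7) remain true if only $H_2$ and $C_2$, and not the networks themselves, are differentiable. Let $F$ be as in Definition 1. Its image is closed, because preimages of Cauchy sequences are Cauchy. Its image is also open, by Brouwer's invariance of domain theorem (a continuous injection $\mathbb R^m\to\mathbb R^m$ is an open map). So $F$ is onto.

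Let $\varphi$ be smooth with $\varphi\circ F$ differentiable at $x$. Put $g=\nabla\varphi(F(x))$ and $x_s=F^{-1}(F(x)+sg)$ for $s>0$. Then $|x_s-x|\le s|g|/\lambda$, so as $s\to0$,
$$
s|g|^2+o(s)=\varphi(F(x_s))-\varphi(F(x))\le\frac{s|g|}{\lambda}\,|\nabla(\varphi\circ F)(x)|+o(s).
$$
Hence $|\nabla(\varphi\circ F)(x)|\ge\lambda|g|$. The choices $F=\mathcal G$, $\varphi(y)=\frac12|y|^2$ and $F=\overline C_2$, $\varphi(y)=v^T[\,I_n\ \ 0\,]y$ give (7).

## 5. Illustrative Example

We show that neither bound in Assumption 1 can simply be deleted. Analogous effects of small and large damping are classical for oscillators; see Hatvani (1996) and Artstein and Infante (1976).

Take an undamped unit mass on a unit spring, so that $n=1$, $M=1$, $r_1=0$ and $V=q^2/2$. Choose $m=1$ and
$$
\mathcal G(x)=x,\qquad C_2(x)=x/2,\qquad J_2=0,\qquad R_2(x,z)=\exp(z).
$$
The conditions on the plant and the networks hold with $\eta=\gamma=1$, $\underline\mu=1/4$ and $\overline\mu=1/2$. With $e=x-q/2$ and $W_0=\frac12p^2+\frac38q^2$, we have
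$$
W=W_0+\tfrac12e^2,\qquad \dot W_0=\tfrac12pe,\qquad \dot e=-\exp(z)\,e-\tfrac12p,\qquad \dot W=-\exp(z)\,e^2 .
$$
For every bounded $z$, Theorem 1 shows that all solutions tend to zero.

Now let $z(t)=-t$, so that only the lower bound in Assumption 1 fails. Then $\dot W\ge-2\exp(-t)W$, and therefore $W(t)\ge\exp(-2)W(0)$. No solution with nonzero initial state tends to zero.

Next let $z(t)=t$, so that only the upper bound fails. Take a nonzero initial state with $e(0)=0$, and put $P=\sqrt{2W(0)}$, so that $|p|\le P$. Almost everywhere,
$$
\frac{d}{dt}\big(\exp(-t)|e|\big)\le-|e|+\frac P2\exp(-t).
$$
Integration gives $\int_0^\infty|e|\le P/2$. Hence $W(t)\ge W_0(t)\ge W(0)-P^2/4=W(0)/2$. Such initial states lie arbitrarily close to the origin, so asymptotic stability fails again.

## 6. Conclusion

The NINODE stability theorem follows from the energy identity, one gradient estimate and three applications of a Barbălat-type lemma. The proof keeps the original parameter range $\overline\mu<\sqrt\eta\,\gamma$ and the $C^1$ regularity, and it allows an undamped plant with a position-dependent mass matrix. It gives global convergence for every bounded measurable sensor signal. For unbounded signals Lyapunov stability persists, but convergence can fail.

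## References

Angeli, D. (2006). Systems with counterclockwise input-output dynamics. *IEEE Transactions on Automatic Control*, 51(7), 1130–1143.

Artstein, Z. and Infante, E.F. (1976). On the asymptotic stability of oscillators with unbounded damping. *Quarterly of Applied Mathematics*, 34, 195–199.

Barbălat, I. (1959). Systèmes d'équations différentielles d'oscillations non linéaires. *Rev. Math. Pures Appl.*, 4, 267–270.

Cabot, A., Engler, H., and Gadat, S. (2007). On the long time behavior of second order differential equations with asymptotically small dissipation. arXiv:0710.1107.

Farkas, B. and Wegner, S.-A. (2016). Variations on Barbălat's lemma. *American Mathematical Monthly*, 123(8), 825–830. arXiv:1411.1611.

Hatvani, L. (1996). Integral conditions on the asymptotic stability for the damped linear oscillator with small damping. *Proceedings of the American Mathematical Society*, 124, 415–422.

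Lanzon, A. and Petersen, I.R. (2008). Stability robustness of a feedback interconnection of systems with negative imaginary frequency response. *IEEE Transactions on Automatic Control*, 53(4), 1042–1046.

Ortega, R., Loría, A., Kelly, R., and Praly, L. (1994). On passivity-based output feedback global stabilization of Euler-Lagrange systems. In *33rd IEEE Conference on Decision and Control*.

Shi, K. and Manchester, I.R. (2026). Absolute stability of nonlinear negative imaginary systems with application to potential energy shaping. arXiv:2605.06097.

Shi, K., Wang, R., and Manchester, I.R. (2025). Negative imaginary neural ODEs: Learning to control mechanical systems with stability guarantees. arXiv:2504.19497.

van der Schaft, A. (2011). Positive feedback interconnection of Hamiltonian systems. In *50th IEEE Conference on Decision and Control and European Control Conference*, 6510–6515.

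van der Schaft, A. (2016). Interconnections of input-output Hamiltonian systems with dissipation. In *55th IEEE Conference on Decision and Control*, 4686–4691. arXiv:1603.04019.

Wang, R., Dvijotham, K., and Manchester, I.R. (2024). Monotone, bi-Lipschitz, and Polyak-Łojasiewicz networks. In *41st International Conference on Machine Learning*.
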